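# Conditional Means from Finitely Many Quantile Regressions: Optimal Rates under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi, Bengio and Kanamori proved that two conditional quantiles determine the conditional mean under a location-scale noise structure. They conjectured that, with enough quantiles, this structure is unnecessary. We show that the exact form of the conjecture is false, and we find the rate at which it holds approximately. We assume only that the input lies in $[0,1]^d$ and that the conditional quantiles are $s$-Hölder in the input, with norms bounded by an integrable function of the quantile order. The shape of the noise may vary with the input, and its variance may be infinite. When the $n$ orders and the combining function are chosen for the distribution, the worst-case error has exact order $n^{-1-s/d}\log n$ for $0<s\le1$, and is $n^{-1-s/d+o(1)}$ for $s>1$. The combining function can be taken Lipschitz. Orders fixed in advance and affine combinations both lose a power of $n$. All results concern population quantiles.

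## 1 Introduction

When the noise is skewed and heavy-tailed, conditional quantiles are often easier to estimate than the conditional mean. The RRAT method of Takeuchi, Bengio and Kanamori [1] exploits this. It fits $n$ quantile regressions $f_{p_1},\dots,f_{p_n}$, and then fits a function $f_c$ that combines them into an estimate of $E[Y|X]$. Their main theorem shows that an exact $f_c$ exists with $n=2$ when

$$Y=g_\mu(X)+Z\,g_\sigma(g_\mu(X)),\tag{1}$$

where $g_\sigma>0$ and $Z$ is continuous, centered and independent of $X$. They conjecture that (1) can be dropped if $n$ is large enough.

We drop (1) and determine what this costs. The only assumption is that the quantile regressions are $s$-Hölder functions on $[0,1]^d$, with an integrable bound on their norms. No finite $n$ need give the mean exactly. However, suitable orders and a suitable $f_c$ give uniform error $O(n^{-1-s/d}\log n)$ for $s\le1$, and this cannot be improved, even in the logarithm. For $s>1$ we determine the exponent $1+s/d$, leaving a subpolynomial gap.

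For example, take Lipschitz quantile regressions of a scalar input. The worst-case error has order $n^{-2}\log n$. It is at least of order $n^{-3/2}$ for affine $f_c$, and at least of order $n^{-1}$ for orders fixed in advance.

We write
$$f_p(x)=\inf\{y:P(Y\le y|X=x)\ge p\},\qquad g_\mu(x)=E[Y|X=x]=\int_0^1f_p(x)\,dp,$$
and $q(x)=(f_{p_1}(x),\dots,f_{p_n}(x))$. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. With $k=\lceil s\rceil-1$, the norm $\|f\|_s$ is the largest of the supremum norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of the derivatives of order $k$. Positive constants $c,C,C_0,\dots$ depend only on $s$ and $d$.

## 2 Quantile-Based Methods

Exact recovery of the mean is known under structural assumptions. Kanamori and Takeuchi [2] treated general location-scale models, using linear combinations of quantile regressions. Another case follows from a theorem of Sontag [3], recently extended by Alberti, Poletti, Sanna and Santacesaria [4]: for a real-analytic response with $d$ parameters, $2d+1$ generic experiments distinguish any two distinguishable parameter values. Thus $2d+1$ orders suffice when $f_p(x)$ is jointly analytic in $(x,p)$.

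Without such structure, the usual approach is a quadrature rule for $\int f_p(x)\,dp$. For bounded monotone integrands the optimal deterministic error has order $1/n$ [5, 6]. Iwasawa and Nakanishi [7] obtain order $n^{-2}$ when the quantile function has a bounded second derivative in $p$. They also show that a fixed finite set of orders does not identify the mean. These quadrature bounds treat each conditional distribution separately. In RRAT the orders and $f_c$ may be adapted to the whole family of conditional distributions, and our rates come from this freedom. They require no smoothness in $p$.

Choosing orders amounts to selecting coordinates in $\ell_\infty$. The closest tool is the greedy subset embedding of White and Zhang [8], which is analysed by a girth argument like that for greedy spanners [9]. Step 1 of our Lemma 2 is their construction. Combined with random sampling, it gives an error $n^{-1-s/d}\log^2n$ for $s\le1$. Removing the second logarithm and treating $s>1$ need further arguments.

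We also use random $\varepsilon$-nets [10], ball growing [11] and McShane's extension formula [12]. The lower bound adapts the greedy construction of graphs of large girth [13] and their use as obstructions to metric embeddings [14].

## 3 Combining Quantiles without a Noise Structure

### 3.1 Introductory Example

We first show that the conjecture fails as an exact statement. Let $X$ be uniform on $[0,1]$ and let $Q$ be the log-normal quantile function. Enumerate as $I_1,I_2,\dots$ the open intervals with rational endpoints whose closures lie in $(0,1)$. Choose nonzero smooth functions $\phi_j\ge0$ supported in $I_j$, and nonzero smooth functions $\psi_j\ge0$ with disjoint supports in $(1/2,1)$. Put

$$f_p(x)=Q(p)+\sum_j\delta_j\phi_j(p)\psi_j(x).$$

Take $\delta_j>0$ so small that the $j$-th term has all derivatives of order at most $j$ bounded by $2^{-j}$, and has $p$-derivative at most $Q'(p)/2$ in absolute value. Then $f_p(x)$ is infinitely differentiable and strictly increasing in $p$, so it is a conditional quantile function.

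Any finite set of orders misses some $I_j$. The vector $q(x)$ then takes one and the same value on $[0,1/2]$ and on $\{\psi_j>0\}$, while $g_\mu$ is strictly larger on the second set. Hence, for this single distribution, no finite set of orders and no $f_c$ give $E[Y|X]=f_c(q(X))$ almost surely.

### 3.2 Algorithm

The example shows what must be controlled: two inputs whose selected quantiles agree although their means differ. Let $H$ be a positive probability density on $(0,1)$, and put $u_p=f_p/H(p)$ and $\nu(dp)=H(p)\,dp$. For a pair of inputs $e=\{x,x'\}$ and a finite set $S$ of orders, define

$$\Delta_e(p)=|u_p(x)-u_p(x')|,\qquad A_e=\sup_p\Delta_e(p),\qquad D_S(e)=\max_{p\in S}\Delta_e(p),$$

with $D_\emptyset=0$. We call $A_e$ the *amplitude* of $e$. For $v\in\mathbb R^n$ let $\|v\|_H=\max_i|v_i|/H(p_i)$.

For $s\le1$ the construction is as follows. Its thresholds are specified in appendix A.

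**Input:** the conditional quantiles, the density $H$ and a budget $n$.

(1) On a grid of about $n$ inputs, add orders greedily until $D_S$ approximates every amplitude within a logarithmic factor.

(2) Add orders until few pairs of large amplitude remain unseparated. The larger the amplitude, the fewer such pairs are allowed.

(3) Add random orders drawn from $\nu$. Separate individually the surviving grid pairs that differ over a large set of orders.

**Output:** the selected orders and

$$f_c(v)=\inf_x\{g_\mu(x)+2\|v-q(x)\|_H\}.\tag{2}$$

Like the main theorem of [1], this establishes the existence of a good $f_c$ at the population level.

### 3.3 Applicable Class of Problems

Let $\mathcal P(s,d)$ consist of the families of conditional distributions, indexed by $x\in[0,1]^d$, for which there is a measurable $H:(0,1)\to(0,\infty)$ with

$$\|f_p\|_s\le H(p)\ \text{ for all }p,\qquad\int_0^1H(p)\,dp=1.\tag{3}$$

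Any finite value of the integral reduces to this case by rescaling $Y$.

> **Theorem 1.** Let $s>0$, $d\ge1$ and $n\ge3$. For every member of $\mathcal P(s,d)$ there are orders $p_1,\dots,p_n$ and a function $f_c$ such that
> $$\sup_x|g_\mu(x)-f_c(q(x))|\le\varepsilon_n:=\begin{cases}C\,n^{-1-s/d}\log n,&s\le1,\\ n^{-1-s/d}\exp\big(C\sqrt{\log n\,\log\log n}\big),&s>1.\end{cases}$$
> Moreover, $|f_c(v)-f_c(v')|\le2\|v-v'\|_H$ for all $v,v'$ (proof in appendices A and B).

The next theorem shows that nothing substantially better is possible, even for bounded outputs and discontinuous $f_c$.

> **Theorem 2.** Let $s>0$, $d\ge1$ and $n\ge3$, and let $X$ be uniform on $[0,1]^d$. There is a member of $\mathcal P(s,d)$ such that, for all orders $p_1,\dots,p_n$ and all measurable $f_c$,
> $$E\,|g_\mu(X)-f_c(q(X))|\ge c\,n^{-1-s/d}\log n.$$
> It can be chosen with $Y\in[0,1]$, with $f_p(x)$ infinitely differentiable in $(x,p)$, and with $\partial_pf_p(x)\ge1/2$ (proof in appendix C).

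Consequently, for every $1\le r\le\infty$,

$$\sup_{\mathcal P(s,d)}\ \inf_{p_1,\dots,p_n,\,f_c}\|g_\mu-f_c\circ q\|_{L^r([0,1]^d)}\quad\begin{cases}\asymp n^{-1-s/d}\log n,&s\le1,\\=n^{-1-s/d+o(1)},&s>1.\end{cases}$$

If the conditional distribution depends on a larger input only through an index $\theta(X)\in[0,1]^d$, Theorem 1 applies with $\theta(X)$ in place of $X$. Condition (3) is then required as a function of the index, and $\theta$ need only be measurable.

### 3.4 Some Properties for Practical Applications

The combination in Theorem 1 is stable. If $\hat q$ consists of any estimates of the selected quantile regressions, then
$$|g_\mu(x)-f_c(\hat q(x))|\le\varepsilon_n+2\|\hat q(x)-q(x)\|_H.$$

The rate depends both on adapting the orders and on allowing a nonlinear $f_c$. In the next two statements $s>0$, $d\ge1$, $n\ge3$ and $X$ is uniform. The first is the classical argument of [5] in the present setting.

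> **Property 1.** For any orders $p_1,\dots,p_n$ fixed in advance, some member of $\mathcal P(s,d)$ with $Y\in[0,1]$ has $E|g_\mu(X)-f_c(q(X))|\ge1/(4n+8)$ for every $f_c$ (proof in appendix D).

> **Property 2.** Some member of $\mathcal P(s,d)$ with $Y\in[0,1]$ has, for all orders $p_1,\dots,p_n$ and all affine $f_c$,
> $$\big(E|g_\mu(X)-f_c(q(X))|^2\big)^{1/2}\ge c\,n^{-1-s/d+\frac12\min(1,\,s/d)}$$
> (proof in appendix D).

Thus no linear combination of quantile regressions attains the rate of Theorem 1 over the class, however its orders and weights are chosen.

## 4 Application to Heavy-Tail Claim Models

Consider claim amounts with conditional quantiles
$$f_p(x)=\sigma(x,p)(1-p)^{-\xi(x)}.$$
Here $\sigma>0$ is nondecreasing and left-continuous in $p$, with $\sup_p\|\sigma(\cdot,p)\|_s<\infty$. The tail index satisfies $\|\xi\|_s<\infty$ and $0\le\xi\le\xi_0<1$. Both the body and the tail of the distribution may change with the customer profile $x$, so (1) generally fails. The variance is infinite wherever $\xi(x)\ge1/2$.

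By the product and chain rules, $\|f_p\|_s$ is at most a constant multiple of $(1-p)^{-\xi_0}(1+|\log(1-p)|)^{\lceil s\rceil}$, which is integrable. Theorem 1 therefore applies after rescaling. The heavy tail affects only the constant in the bound.

## 5 Conclusion

Without a noise structure, finitely many quantile regressions need not determine the conditional mean. Under condition (3), $n$ of them approximate it with worst-case error of exact order $n^{-1-s/d}\log n$ for $s\le1$, and with optimal exponent $1+s/d$ for all $s>0$.

Two questions remain open here. One is the subpolynomial factor for $s>1$. The other is the sample size needed to learn the orders and $f_c$, which depend on the distribution and may involve orders far in the tail.

## A Proof of Theorem 1 for $s\le1$

The initial reduction and Lemma 1 hold for every $s>0$.

Since $|g_\mu|\le1$, bounded values of $n$ are handled by taking $f_c=0$ and enlarging $C$. We therefore assume that $n$ is large. It suffices to find $S$ with $|S|\le n$ and

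$$\int\Delta_e\,d\nu\le\varepsilon_n+2D_S(e)\quad\text{for every pair }e.\tag{4}$$

Indeed, pad $S$ to $n$ orders. As $g_\mu=\int u_p\,d\nu$, (4) gives
$$|g_\mu(x)-g_\mu(x')|\le\varepsilon_n+2\|q(x)-q(x')\|_H.$$
The function (2) is then 2-Lipschitz and satisfies $g_\mu(x)-\varepsilon_n\le f_c(q(x))\le g_\mu(x)$.

Note that $\Delta_e(p)$, $A_e$ and $D_S(e)$ obey the triangle inequality, that $A_e\le2$, and that $D_S$ increases with $S$. Put $\eta=n^{-1-s/d}$. Since $A_{\{x,x'\}}\le d|x-x'|^{\min(s,1)}$, there is a finite grid $\Gamma$ with $\log|\Gamma|\le C\log n$ such that every $x$ has a point $z\in\Gamma$ with $A_{\{x,z\}}\le\eta$.

**Lemma 1.** There is $S_0$ with $|S_0|\le n/2$ such that, for every finite $S\supset S_0$ and every pair $e$, the set $G_e=\{p:\Delta_e(p)>D_S(e)+4\eta\}$ has $\nu(G_e)\le w:=C(\log n)/n$.

*proof:* For a pair $e$ in $\Gamma$, let $t_e$ be the least $t\ge0$ with $\nu(\Delta_e>t)\le w$. Then $\nu(\Delta_e\ge t_e)\ge w$. Let $S_0$ consist of $\lfloor n/2\rfloor$ independent draws from $\nu$. The probability that $D_{S_0}(e)<t_e$ for some such pair is at most $|\Gamma|^2\exp(-w\lfloor n/2\rfloor)$, which is less than 1 for a suitable $C$.

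Hence some draw has $\nu(\Delta_e>D_{S_0}(e))\le w$ for all pairs in $\Gamma$. Moving an arbitrary pair to $\Gamma$ changes each of $\Delta_e$ and $D_{S_0}(e)$ by at most $2\eta$. **Q.E.D.**

It follows that

$$\int\Delta_e\,d\nu\le D_S(e)+4\eta+\int_{G_e}\Delta_e\,d\nu.\tag{5}$$

We will use the *Moore bound*: a loopless multigraph on $h$ vertices with no cycle of length at most $2k$ has at most $h(1+h^{1/k})$ edges. Here parallel edges count as a cycle. Indeed, with more edges, repeated deletion of vertices of small degree leaves a nonempty subgraph of minimum degree greater than $1+h^{1/k}$. Its non-backtracking walks of length $k$ from one vertex would have more than $h$ distinct endpoints.

**Lemma 2.** Let $V$ be a set of $N\ge3$ inputs and let $b>0$. There is $S_1$ with $|S_1|\le13N$ such that every pair $e$ in $V$ satisfies:

(i) $A_e\le8(\log N)D_{S_1}(e)$;

(ii) if $D_{S_1}(e)\le3b$, then $\displaystyle\int_{\{\Delta_e>36b\}}\Delta_e\,d\nu\le216\,b\,\frac{\log N}{N}$.

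*proof:* For each pair fix an order $p(e)$ with $\Delta_e(p(e))\ge A_e/2$. Start from $S=\emptyset$.

*Step 1 (as in [8]).* Let $k_0=\lceil\log N\rceil\le2\log N$. While some pair has $A_e>4k_0D_S(e)$, choose such a pair of largest amplitude and add $p(e)$ to $S$. No pair is chosen twice, and the chosen amplitudes do not increase.

Suppose the chosen pairs contain a cycle of length at most $2k_0$, and let $e$ be its earliest edge. Every other edge $e'$ of the cycle has $\Delta_{e'}(p(e))<A_{e'}/(4k_0)\le A_e/(4k_0)$. Summing around the cycle gives $\Delta_e(p(e))<A_e/2$, a contradiction. By the Moore bound this step adds at most $4N$ orders. From now on (i) holds.

*Step 2.* Call $e$ *close* if $D_S(e)\le3b$, and put $B_S(z)=\{y\in V:D_S(\{z,y\})\le3b\}$. If $A_e\ge36b$, define the *rank* of $e$ as the $k\in\{1,2,4,\dots\}$ with
$$36kb\le A_e<72kb.$$
By (i), the rank of a close pair is at most $\log N$. Summing over these ranks,

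$$\sum_kN^{-1/k}\le\sum_{j\ge0}\exp(-2^j)<1.\tag{6}$$

Call a close pair $\{z,z'\}$ of rank $k$ *crowded* if both $B_S(z)$ and $B_S(z')$ have more than $N^{2/k}$ elements. While a crowded pair exists, choose one of largest rank and add its order $p(e)$. The chosen pair ceases to be close, so the process ends. The sets $B_S(z)$ and the set of crowded pairs only shrink, so the chosen ranks do not increase.

Consider an addition of $p=p(e)$, where $e=\{z,z'\}$ has rank $k$ and $S$ is the set just before the addition. Put $U=B_{S\cup\{p\}}(z)$ and $U'=B_{S\cup\{p\}}(z')$. If one of these sets has at most $N^{2/k}$ elements, its center belongs to no later crowded pair, because later ranks are at most $k$. There are at most $N$ additions of this kind.

Let $T_k$ count the other additions of rank $k$. For each of them, all $y\in U$ and $y'\in U'$ satisfy

$$D_S(\{y,y'\})\le9b,\qquad\Delta_{\{y,y'\}}(p)\ge18kb-6b.\tag{7}$$

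In particular $U$ and $U'$ are disjoint.

To bound $T_k$, form a random set $W\subset V$ by keeping each point independently with probability $N^{-2/k}$. For each addition counted by $T_k$, the set $W$ meets both $U$ and $U'$ with probability at least $(1-\exp(-1))^2>1/3$. When it does, draw one edge from $U\cap W$ to $U'\cap W$.

The resulting multigraph on $W$ has no cycle of length at most $2k$. Otherwise, evaluate such a cycle at the order belonging to its earliest edge. This order lies in the set $S$ of every later edge, so (7) gives $18kb-6b\le(2k-1)9b$, which is false. The multigraph therefore has at most $2|W|N^{1/k}$ edges. Taking expectations gives $T_k\le6N^{1-1/k}$. By (6), Step 2 adds at most $7N$ orders in all.

*Step 3.* Every close pair of rank $k$ now has an endpoint $z$ with $|B_S(z)|\le N^{2/k}$. So there are at most $N^{1+2/k}$ such pairs. Call one *wide* if
$$\nu(\Delta_e>3b)\ge\frac{3\log N}{kN}.$$

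Add $N$ independent orders drawn from $\nu$. A wide pair of rank $k$ stays close with probability at most $N^{-3/k}$. By (6), some draw leaves at most $N$ wide pairs close. Fix that draw and add $p(e)$ for each of these pairs. Let $S_1$ be the final set. It has at most $4N+7N+2N$ elements.

A pair that is still close either has $A_e<36b$, in which case (ii) is trivial, or has a rank $k$ and is not wide. In the latter case the integral in (ii) is at most $72kb\cdot3\log N/(kN)$. **Q.E.D.**

*proof of Theorem 1 for $s\le1$:* Let $M$ be the largest integer with $13M^d\le n/2$. Split the cube into $N=M^d$ equal cells and let $V$ be the set of their centers. Apply Lemma 2 with $b=M^{-s}$, and take $S=S_0\cup S_1$.

Given a pair $e$, let $e^*$ be the pair of centers of the cells containing its points. Then $|\Delta_e-\Delta_{e^*}|\le2b$ at every order. Put $\tau=D_S(e)$.

If $\tau\le b$, then $D_{S_1}(e^*)\le3b$, and (ii) gives
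$$\int_{G_e}\Delta_e\,d\nu\le38bw+216\,b\,\frac{\log N}N\le Cn^{-1-s/d}\log n.$$

If $\tau>b$, then (i) gives $A_e\le2b+8(\tau+2b)\log N\le26\tau\log N$. The same integral is then at most $26\tau w\log N$, which is at most $\tau$ for large $n$.

In both cases (5) yields (4). **Q.E.D.**

## B Proof of Theorem 1 for $s>1$

On a cell of side $1/M$, the function $u_p$ is now within $O(M^{-s})$ of a polynomial rather than a constant. Summing around a cycle is no longer accurate enough, and Lemma 4 takes the place of the Moore bound. We first recall ball growing [11].

**Lemma 3.** Let $0<\beta\le1$ and $m\ge1$. The vertices of a finite multigraph with at most $m$ edges, loops allowed, can be partitioned into clusters so that at most $\beta m$ edges join different clusters, and each cluster has a rooted spanning tree of depth at most $1+2\beta^{-1}\log m$.

*proof:* In the graph induced by the unassigned vertices, grow a ball until the number of edges leaving it is at most $\beta$ times the number inside it. Make this ball a cluster and repeat. A ball that reaches radius $j\ge1$ contains at least $(1+\beta)^{j-1}$ edges, which bounds $j$. Charge each edge between clusters to the earlier of its two clusters. **Q.E.D.**

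**Lemma 4.** There is $C_0$ such that the following holds for all large integers $M$. Put
$$N=M^d,\quad b=M^{-s},\quad\Lambda=\exp\big(C_0\sqrt{\log N\log\log N}\big),\quad T=\lceil N\Lambda\rceil.$$
Suppose that functions $v_1,\dots,v_T$ with $\|v_j\|_s\le1$ and points $x_j,x_j'\in[0,1]^d$ satisfy $|v_i(x_j)-v_i(x_j')|\le\tau$ whenever $i\ne j$. Then $|v_j(x_j)-v_j(x_j')|\le\Lambda(b+\tau)$ for some $j$.

*proof:* *Parameters.* Put $\alpha=\sqrt{\log\log N/\log N}$ and $L=N^\alpha=(\log N)^{1/\alpha}$, so that $\Lambda=L^{C_0}$. Let $\kappa$ be the dimension of the space of polynomials of degree less than $s$. Set
$$r=\lceil\log_2(1/b)\rceil,\qquad\beta=\frac1{6r},\qquad R=1+4\beta^{-1}\log N,$$
$$B=\lceil4\kappa(R+1)\rceil^\kappa,\qquad J=\lceil rB(B/\beta)^{1/\alpha}\rceil+1.$$
The numbers $r,1/\beta,R,B$ are bounded by fixed powers of $\log N$. Hence $J\le L^{C_1}$, with $C_1$ independent of $C_0$. Once $C_0$ is fixed, $T\le N^2$ for large $M$.

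*Splitting cells.* Partition the cube into $N$ equal cells, and let $P$ be any finite set of inputs. We claim that the points of $P$ in each cell can be split into at most $B$ *parts* so that

$$|v(y)-v(y')|\le\frac{\max_P|v|}{2(R+1)}+C_2b\|v\|_s\tag{8}$$

for every function $v$ and all $y,y'$ in the same part.

To see this, let $\varphi(y)\in\mathbb R^\kappa$ be the vector of monomials at $y$. Among the vectors $\varphi(y)$ with $y$ in $P$ and in the given cell, choose a basis of their span of maximal volume. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in that basis. Divide the coordinate cube into at most $B$ boxes of side at most $1/(2\kappa(R+1))$.

For points in the same box, any polynomial $\pi$ of degree less than $s$ has $|\pi(y)-\pi(y')|$ at most $1/(2(R+1))$ times the maximum of $|\pi|$ at the basis points. Apply this to the Taylor polynomial of $v$, whose error on the cell is $O(b\|v\|_s)$. This gives (8).

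*A dense set of edges.* Regard each index $j$ as an edge with endpoints $x_j,x_j'$. For a set $E$ of edges let $h(E)$ count the cells that contain its endpoints. Choose a nonempty $E_0$ maximizing $|E|/h(E)^{1+\alpha}$, and call the maximum $\delta$. Write $h=h(E_0)$ and $m=|E_0|=\delta h^{1+\alpha}$. Since $\delta\ge T/N^{1+\alpha}\ge L^{C_0-1}$, a large $C_0$ ensures that
$$\delta\ge\max(B/\beta,\,2J).$$

*Pruning.* We construct $E_0\supset E_1\supset\dots\supset E_r$, and write $P_i$ for the set of endpoints of $E_i$. In round $i$, split $P_{i-1}$ as in (8). The parts, at most $Bh$ in number, are the vertices of a multigraph with edge set $E_{i-1}$. Lemma 3 gives clusters with trees of depth at most $R$. Call a cluster *small* if it has at most $h(\beta/B)^{1/\alpha}$ vertices, and *large* otherwise.

Obtain $E_i$ by deleting three kinds of edges.

- Edges between clusters. There are at most $\beta m$.
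- Tree edges. There are at most $Bh\le\beta m$.
- Edges inside small clusters. By the maximality of $\delta$, a small cluster with $t$ vertices contains at most $\delta t^{1+\alpha}\le\delta th^\alpha\beta/B$ edges. The total is at most $\beta m$.

Thus $|E_r|\ge m-3r\beta m=m/2\ge J$. Each round has at most $B(B/\beta)^{1/\alpha}$ large clusters. Mark one point in the root of each. Over all rounds, fewer than $J$ points are marked.

*Contraction.* Choose $I\subset E_r$ with $|I|=J$. Some combination $v=\sum_{j\in I}a_jv_j$, with coefficients not all zero, vanishes at every marked point. Normalize it so that $\max_j|a_j|=a_{j^*}=1$. Then $\|v\|_s\le J$. No tree edge of any round belongs to $I$, so $v$ changes by at most $J\tau$ across each tree edge.

Every point of $P_i$ lies in a large cluster of round $i$. It is reached from a marked point by at most $R$ tree edges and at most $R+1$ moves within parts. By (8),
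$$\max_{P_i}|v|\le\tfrac12\max_{P_{i-1}}|v|+(R+1)J(C_2b+\tau).$$
Since $\max_{P_0}|v|\le J$ and $2^{-r}\le b$, iteration gives
$$\max_{P_r}|v|\le Jb+2(R+1)J(C_2b+\tau).$$
Finally,
$$|v_{j^*}(x_{j^*})-v_{j^*}(x_{j^*}')|\le2\max_{P_r}|v|+J\tau\le\Lambda(b+\tau)$$
if $C_0$ is large enough. **Q.E.D.**

*proof of Theorem 1 for $s>1$:* Use the notation of Lemma 4, with $N\le n$ to be chosen. Group the pairs of $\Gamma$ having $A_e>4\Lambda b$ according to the ranges $a<A_e\le2a$, where $a=2^j\cdot4\Lambda b$ and $j\ge0$. There are $O(\log n)$ groups.

Fix a group and put $\tau=a/(4\Lambda)$. For each of its pairs choose $p_e$ with $\Delta_e(p_e)>a$. Say that $e$ *covers* $e'$ if $\Delta_{e'}(p_e)>\tau$. Every pair covers itself. Since $\Lambda(b+\tau)\le a/2$, Lemma 4 applied to the functions $u_{p_e}$ shows that among any $T$ pairs of the group, one covers another.

By Turán's theorem, a graph on $t$ vertices with no independent set of size $T$ has average degree at least $t/T-1$. So among any $t$ pairs of the group, one covers at least $1+(t/T-1)/2\ge t/(2T)$ of them. Selecting such pairs greedily covers the whole group with $O(T\log n)$ orders.

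Taking all groups together, we obtain $S_1$ with $|S_1|\le C_3N\Lambda\log^2n$ and
$$A_e\le8\Lambda\big(b+D_{S_1}(e)\big)\quad\text{for all pairs in }\Gamma.$$

Choose the largest $M$ with $C_3N\Lambda\log^2n\le n/2$. Then $N\ge n\exp(-C\sqrt{\log n\log\log n})$. Put $S=S_0\cup S_1$. As $\eta\le b$, approximation by points of $\Gamma$ gives $A_e\le26\Lambda(b+D_S(e))$ for every pair. By (5),
$$\int\Delta_e\,d\nu\le(1+26\Lambda w)D_S(e)+4\eta+26\Lambda wb.$$
For large $n$ we have $26\Lambda w\le1$, and $4\eta+26\Lambda wb\le\varepsilon_n$ for a suitable $C$. This is (4). **Q.E.D.**

## C Proof of Theorem 2

*proof:* It suffices to treat large $n$, since an example for one value of $n$ also serves for smaller values. Let $M$ be the least integer with $N=M^d\ge8n$. Put $V=\{1,\dots,M\}^d$ and $\bar s=\min(s,1)$.

*Interpolation.* Fix a smooth $\psi\ge0$, supported in $(-1,1)^d$ and equal to 1 on $[-1/4,1/4]^d$, whose integer translates sum to 1. Let $\omega=(1/2,\dots,1/2)$. For $a:\mathbb Z^d\to\mathbb R$ put
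$$\tilde a(x)=M^{-s}\sum_{z\in\mathbb Z^d}a(z)\,\psi(Mx+\omega-z).$$
For $z\in V$, this function equals $M^{-s}a(z)$ on the cube $\Pi_z=\{x:|Mx+\omega-z|\le1/4\}$. These cubes are disjoint, lie in $[0,1]^d$, and have volume $(2M)^{-d}$.

Call $a$ *admissible* if $0\le a\le M^s$ and $|a(z)-a(z')|\le|z-z'|^{\bar s}$ for all $z,z'$. There is $C_4\ge1$ such that every admissible $a$ satisfies

$$\|\tilde a\|_s\le C_4.\tag{9}$$

Indeed, $0\le\tilde a\le1$. Subtracting a nearby value of $a$ inside the sum shows that the derivatives of order $j\ge1$ are $O(M^{j-s})$. If $s>1$ and $j=\lceil s\rceil-1$, the increments of the derivatives of order $j$ are therefore at most
$$CM^{j-s}\min(1,M|x-x'|)\le C|x-x'|^{s-j}.$$
If $s\le1$, use the gradient bound when $M|x-x'|\le1$, and otherwise use $|\tilde a(x)-\tilde a(x')|\le M^{-s}(M|x-x'|+2)^s$.

*Pairs without short cycles.* Let $\mathcal M$ be a set of disjoint pairs in $V$. Define $\operatorname{dist}_{\mathcal M}$ as the least cost of a path in $\mathbb Z^d$, where a jump from $z$ to $z'$ costs $|z-z'|^{\bar s}$ and crossing a pair of $\mathcal M$ costs nothing.

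Fix $\lambda$ with $\sum_{z\ne0}\exp(-\lambda|z|^{\bar s})\le1/4$. A shortest path never needs two crossings in a row. Summing over paths with $j$ jumps, with an optional crossing at the start and after each jump, gives
$$\sum_{z'}\exp\big(-\lambda\operatorname{dist}_{\mathcal M}(z,z')\big)\le2\sum_{j\ge0}2^{-j}=4.$$
Put
$$\rho=\frac{\min(1,s/d)}{2\lambda}\log N,\qquad\chi=4\exp(\lambda\rho).$$
Whatever $\mathcal M$ is, each closed ball of radius $\rho$ has at most $\chi$ points. For large $n$ we have $\chi\le N/2$ and $\rho\chi\le M^s$.

Choose $m=2n$ disjoint pairs in $V$ one at a time, so that the two points of each new pair are at distance greater than $\rho$ with respect to the earlier pairs. This is possible because more than $N/2$ points are unused at each step. Call the final set $\mathcal M$. Then

$$\operatorname{dist}_{\mathcal M\setminus\{e\}}(z,z')>\rho\quad\text{for every }e=\{z,z'\}\in\mathcal M.\tag{10}$$

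Otherwise a shortest simple path together with $e$ would form a cycle of cost at most $\rho$. Removing its most recently chosen pair would leave a path that contradicts the choice of that pair.

*A monotone sequence.* Each pair is within $\operatorname{dist}_{\mathcal M}$-distance $\rho$ of at most $\chi-1$ others. Color the pairs greedily by integers in $[0,\chi-1]$, so that pairs of equal color are more than $\rho$ apart. Number them $e_j=\{z_j,z_j'\}$, with colors $t_1\le\dots\le t_m$. Define
$$h_j=\big(\rho-\operatorname{dist}_{\mathcal M}(\cdot,z_j)\big)_+,\qquad h_j'=\big(\rho-\operatorname{dist}_{\mathcal M\setminus\{e_j\}}(\cdot,z_j)\big)_+,$$
so that $0\le h_j'\le h_j\le\rho$. With $\max\emptyset=0$, put
$$a_j=\rho t_j+\max\{h_i:i<j,\ t_i=t_j\},\qquad a_j'=\max(a_j,\ \rho t_j+h_j'),\qquad a_{m+1}=\rho(t_m+1).$$

These functions are admissible, and $a_j\le a_j'\le a_{j+1}$. Each $a_j$ takes equal values at the two points of every pair. So does $a_j'$, except at $e_j$. At both points of $e_j$ the coloring gives $a_j=\rho t_j$, and hence (10) gives

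$$a_j'(z_j)-a_j'(z_j')=\rho.\tag{11}$$

*The distribution.* Let $I_j=((j-1)/m,\,j/m)$. As $p$ runs through the closure of $I_j$, let $a_{(p)}$ move from $a_j$ to $a_j'$ during the first third, stay at $a_j'$ during the middle third, and move to $a_{j+1}$ during the last third. Use convex combinations with smooth monotone weights that are constant near the ends of each third. Set
$$f_p(x)=\frac p2+\frac{\tilde a_{(p)}(x)}{2C_4}.$$

This function is smooth, lies in $[0,1]$ and has $\partial_pf_p\ge1/2$. It is therefore the conditional quantile function of $Y=f_U(X)$, with $U$ uniform and independent of $X$. By (9), condition (3) holds with $H\equiv1$.

*The error.* Any $n$ orders miss at least $n$ of the intervals $I_j$. For each missed interval, $q$ is constant on $\Pi_{z_j}\cup\Pi_{z_j'}$. On the other hand, $a_{(p)}(z_j)-a_{(p)}(z_j')$ is always nonnegative, and by (11) it equals $\rho$ on the middle third of $I_j$. So the constant values of $g_\mu$ on the two cubes differ by at least $\rho M^{-s}/(6C_4m)$. Summing over the missed intervals,
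$$E|g_\mu(X)-f_c(q(X))|\ge n(2M)^{-d}\,\frac{\rho M^{-s}}{6C_4m}\ge c\,n^{-1-s/d}\log n.$$
**Q.E.D.**

## D Proofs of Properties 1 and 2

*proof of Property 1:* Some interval $(t,t']\subset(0,1)$ of length $1/(n+2)$ contains none of the orders. Let $f_p(x)$ equal $0$ for $p\le t$, the first coordinate $x_1$ for $t<p\le t'$, and $1$ for $p>t'$. Then (3) holds with $H\equiv1$, the vector $q$ is constant, and $g_\mu(x)=1-t'+x_1/(n+2)$. Every constant has mean absolute distance at least $1/(4(n+2))$ from $g_\mu(X)$. **Q.E.D.**

*proof of Property 2:* Use $M$, $V$ and the interpolation of appendix C. Let $K$ be the largest power of two not exceeding $\min(n,M^s)$. Let $(h_{ri})$ be a $K\times K$ Hadamard matrix, that is, a sign matrix with orthogonal rows. Put $L=\lceil2n/K\rceil$ and $m=KL\in[2n,3n]$. Label $2m$ distinct points of $V$ as $(l,i,\pm)$, with $1\le l\le L$ and $1\le i\le K$.

For $1\le r\le K$ and $1\le l\le L$, define
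$$a_{r,l}(z)=r-1+\begin{cases}1,&z=(l',i,\pm)\text{ with }l'<l,\\(1\pm h_{ri})/2,&z=(l,i,\pm),\\0,&\text{otherwise}.\end{cases}$$
These $m$ functions are admissible, and are nondecreasing in the lexicographic order of $(r,l)$. Assign them in that order to the intervals $((j-1)/m,\,j/m]$, and on each interval put $f_p=p/2+\tilde a_{r,l}/(2C_4)$. This defines a member of $\mathcal P(s,d)$ with $Y\in[0,1]$.

To a function that is constant on each labelled cube, associate the vector in $\mathbb R^m$ whose $(l,i)$ entry is its value on $\Pi_{(l,i,+)}$ minus its value on $\Pi_{(l,i,-)}$. The quantile regressions give $m$ orthogonal vectors, each of squared length $\gamma^2K$, where $\gamma=M^{-s}/(2C_4)$. The vector of $g_\mu$ is their average.

For affine $f_c$, the vector of $f_c\circ q$ lies in the span of at most $n$ of them. The vector of $g_\mu-f_c\circ q$ thus has squared length at least $(m-n)\gamma^2K/m^2\ge\gamma^2K/(6n)$. Hence
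$$E|g_\mu(X)-f_c(q(X))|^2\ge\frac{(2M)^{-d}\gamma^2K}{12n}\ge c\,n^{-2-2s/d+\min(1,s/d)}.$$
**Q.E.D.**
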